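\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\cut}{cut}

\begin{document}
\title{\textbf{Optimal Cuts and Bisections on the Real Line\\[.5ex]
without Dynamic Programming}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Karpinski, Lingas and Sledneu showed by dynamic programming that a maximum cut of $n$ points on the real line, and an optimal cut with sides of given sizes, can be found with $O(n^4)$ arithmetic operations.
We give a short direct proof, which also lowers their bound to $O(n\log n)$.
It writes the value of a cut in terms of the squared heights of a walk with steps $\pm1$, and then compares walks point by point.
\end{abstract}

\section{Introduction}

In general metrics, MAX-CUT and the bisection problems are NP-hard, although they admit approximation schemes~\cite{DK98,FKK04}.
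For a multiset of $n$ reals, Karpinski, Lingas and Sledneu~\cite{KLS12a} solved MAX-CUT, MAX-BISECTION, MIN-BISECTION and $(k,n-k)$ MIN-PARTITION in $O(n^4)$ time, using a recurrence on $O(n^3)$ auxiliary problems.
Their sequel~\cite{KLS12b} extends the recurrence to tree metrics, and gives $O(n^3)$ time for distinct points on the line.

We solve all these problems, for arbitrary multisets of reals, with $O(n\log n)$ arithmetic operations and comparisons.
The proof is one identity (Lemma~\ref{lem:walk}) followed by a termwise comparison for the maximum and another for the minimum.
It needs no auxiliary problems, recurrence, induction or sequence of exchanges, and repeated points require no separate treatment.

Counting the cut pairs over each gap between consecutive points is the idea behind the recurrence of~\cite{KLS12a}.
Completing the square in that count gives a variant of the known identity between the energy distance and Cram\'er's distance on the line (see~\cite{SR13}).
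The optimal solutions that emerge also have precedents.
Our maximum cuts are nested partitions, whose optimality in clustering problems of this kind goes back to Boros and Hammer~\cite{BH89} and, for prescribed sizes, to Boros and Hwang~\cite{BH96}.
Gonzalez and Murayama~\cite{GM92} gave efficient algorithms for one-dimensional multiway minimum and maximum cut problems.
Dealing out sorted values among equal groups, as in our minimum bisection, is familiar from maximally diverse grouping~\cite{S21}.
We have not consulted the full texts of these last four papers, and claim no priority for the form of the optima or for the running time.
The contribution is the proof, which uses none of the cited results.

\section{Preliminaries and General Setting}

The input is a multiset of $n$ reals.
Arithmetic operations and comparisons take unit time, so in $O(n\log n)$ time we can sort it as $x_1\le\dots\le x_n$.
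Write $[i]=\{1,\dots,i\}$.
A set $A\subseteq[n]$ defines a cut of value
\[
  \cut(A)=\sum_{i\in A}\ \sum_{j\in[n]\setminus A}|x_i-x_j|.
\]
MAX-CUT asks for a set $A$ of largest value.
The $(k,n-k)$ MAX-PARTITION and MIN-PARTITION problems ask for a set of largest and of smallest value, respectively, subject to $|A|=k$.
MAX-BISECTION and MIN-BISECTION are the cases $k=n/2$.

A set and its complement have the same value, so we assume throughout that $|A|=k\le n/2$, and put $h=n/2-k\ge0$.
The \emph{walk} of $A$ is
\[
  w_A(i)=i-h-2\,|A\cap[i]|\qquad(i=0,\dots,n),
\]
extended linearly between consecutive integers.
It starts at $-h$ and ends at $h$.
Its $i$-th step goes down by one if $i\in A$, and up by one otherwise.

\section{The Algorithm}

The plan is to show that, for fixed $k$, the farther a walk stays from zero, the larger its cut is.
To stay far from zero, a walk should descend, make all its upward steps in one run, and descend again.
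To stay close, it should climb to zero and zigzag there for as long as it can.

\begin{lemma}\label{lem:walk}
There is a number $C_k$, depending only on $k$ and the input, such that every set $A$ of size $k$ satisfies
\[
  \cut(A)=C_k+\frac12\sum_{i=1}^{n-1}(x_{i+1}-x_i)\,w_A(i)^2 .
\]
\end{lemma}

\begin{proof}
Write each distance as a sum of gaps $x_{i+1}-x_i$.
The $i$-th gap is counted once for every cut pair with exactly one index in $[i]$.
With $a=|A\cap[i]|$, the number of these pairs is
\[
  a(n-k-i+a)+(i-a)(k-a)=\tfrac12(i-h-2a)^2+ik-\tfrac12(i-h)^2 .
\]
The first term on the right is $\frac12w_A(i)^2$, and the others do not depend on the choice of $A$.
\end{proof}

A \emph{block} is a set of consecutive indices $\{l+1,\dots,r\}$, where $0\le l\le r\le n$.

\begin{lemma}\label{lem:max}
For every set $A$ of size $k\le n/2$ there is an $l\in\{0,\dots,k\}$ such that the complement $E$ of the block $\{l+1,\dots,l+n-k\}$ satisfies $\cut(E)\ge\cut(A)$.
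\end{lemma}

\begin{proof}
Since $w_A$ runs from $-h$ to $h$, it has a first zero $c\in[0,n]$.
The walk is negative before $c$, so $c$ is not in the interior of a downward step.
Hence the walk makes a whole number $l\le k$ of downward steps before $c$, and $0=w_A(c)=c-h-2l$.
As $w_A$ has slopes $\pm1$, its values at $0$, $c$ and $n$ give
\[
  |w_A(i)|\le\min\{\,h+i,\ |i-c|,\ h+n-i\,\}\qquad\text{for all } i.
\]
The walk of $E$ makes $l$ steps down, $n-k$ steps up and $k-l$ steps down (Figure~\ref{fig:walk}).
On these three stretches $w_E(i)$ equals
\[
  -(h+i),\qquad i-h-2l=i-c,\qquad h+n-i,
\]
respectively.
Thus $|w_A(i)|\le|w_E(i)|$ for all $i$, and Lemma~\ref{lem:walk} gives the claim.
\end{proof}

\begin{figure}[ht!]
\centering
\begin{tikzpicture}[x=.85cm,y=.55cm]
  \draw[gray] (0,0)--(10,0);
  \draw[very thick,dashed] (0,-1)--(1,-2)--(7,4)--(10,1);
  \draw (0,-1)--(1,-2)--(4,1)--(6,-1)--(8,1)--(9,0)--(10,1);
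  \fill (3,0) circle (2pt);
  \node[above left] at (3,0) {$c$};
  \node[left] at (0,0) {$0$};
  \node[left] at (0,-1) {$-h$};
  \node[right] at (10,1) {$h$};
  \node[below] at (6,-1) {$w_A$};
  \node[above] at (7,4) {$w_E$};
\end{tikzpicture}
\caption{The walks of $A=\{1,5,6,9\}$ and $E=\{1,8,9,10\}$ for $n=10$.}
\label{fig:walk}
\end{figure}

Lemma~\ref{lem:max} already yields the $O(n^4)$ bound of~\cite{KLS12a} for the maximization problems: there are $O(n^2)$ blocks, and each can be evaluated from the definition in $O(n^2)$ time.
The next proof only speeds up this search.

\begin{theorem}\label{thm:max}
For a multiset of $n$ reals, MAX-CUT, $(k,n-k)$ MAX-PARTITION and MAX-BISECTION can each be solved with $O(n\log n)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:max}, it suffices to examine blocks $B=\{l+1,\dots,r\}$ with $l\le n/2$.
Compute the prefix sums $T_i=x_1+\dots+x_i$, with $T_0=0$.
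Then
\[
  \cut(B)=\sum_{j\in B}\Bigl(\sum_{i\le l}(x_j-x_i)+\sum_{i>l}(x_i-x_j)\Bigr)
  =\sum_{j=l+1}^{r}\bigl(T_n-2T_l-(n-2l)x_j\bigr),
\]
because the terms with both $i$ and $j$ in $B$ cancel.
The last sum equals $(r-l)(T_n-2T_l)-(n-2l)(T_r-T_l)$, so a block can be evaluated in constant time.

If $k$ is prescribed, we take the best of the $k+1$ blocks of size $n-k$.
For MAX-CUT, we try each $l\le n/2$.
The summands of the last sum are then nonincreasing in $j$, so a best $r$ is the last $j>l$ whose summand is positive, or $r=l$ if there is none.
Binary search finds it in $O(\log n)$ time.
\end{proof}

The minimization problems need no search: one side takes every second point from the middle of the sorted list.

\begin{lemma}\label{lem:min}
Let $k\le n/2$ and $p=\lceil h\rceil$.
The set $M=\{p+1,p+3,\dots,p+2k-1\}$ has the smallest value among all sets of size $k$.
\end{lemma}

\begin{proof}
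We have $M\subseteq[n]$, since $p\le2h=n-2k$.
Fix $i$ and let $f(a)=|i-h-2a|$.
For $a=1,\dots,k$,
\[
  f(a)\le f(a-1)\iff h+2a-1\le i\iff p+2a-1\le i\iff a\le|M\cap[i]|.
\]
So $f$ attains its minimum over $\{0,\dots,k\}$ at $a=|M\cap[i]|$.
Thus $|w_M(i)|\le|w_A(i)|$ for every set $A$ of size $k$, and Lemma~\ref{lem:walk} gives the claim.
\end{proof}

\begin{theorem}\label{thm:min}
For a multiset of $n$ reals, $(k,n-k)$ MIN-PARTITION and MIN-BISECTION can each be solved with $O(n\log n)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
Sort the input and return the set $M$ of Lemma~\ref{lem:min} and its complement.
\end{proof}

\section{Final Remarks}

When $k=n/2$, the proof of Lemma~\ref{lem:max} has $h=c=l=0$, so splitting the sorted list in the middle is always a maximum bisection.
For MAX-CUT one split point is not enough.
On the input $-1,0,0,0,1$, the block of zeros has value $6$, while every prefix has value at most $5$.
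The walk depends on the linear order of the points, and we make no claim about tree metrics or higher dimensions.

\end{document}
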